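# Optimal Rates for Simultaneous Approximation of Tropical Zonotopes in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much compression of a ReLU network can be certified by Hausdorff distances between its tropical zonotopes. We consider networks with one hidden layer, $d$ inputs, any number of outputs and generators of total length at most 1, compressed to $K$ neurons with $K$ large. For $C_0\log K\le d\le\sqrt K$, the optimal worst-case value has order $1$ for the vertex bound of Misiakos et al., order $(\log K)^{-1/2}$ for its later refinement, and order $(\log K)^{-1}$ for a joint bound that lets positive and negative zonotopes cancel. No bound that treats the outputs one at a time has a better rate.

We also bound the actual $\ell_1$ error in the worst case over all $d$. On Gaussian inputs the optimal mean error has order $(\log K)^{-3/2}$. On the unit ball the optimal uniform error lies between the orders $(\log K)^{-3/2}$ and $(\log K)^{-1}$, and we do not close this gap. Methods that keep nonnegative output weights nonnegative, such as Neural Path K-means, cannot beat $(\log K)^{-1/2}$. All these lower bounds come from one example, and they place no limit on the magnitude of the compressed weights.

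## 1 Introduction

Each output of a ReLU network with one hidden layer is a difference of two tropical polynomials whose polytopes are zonotopes (Zhang et al., 2018; Charisopoulos & Maragos, 2018). Misiakos et al. (2022) bound the $\ell_1$ error between two such networks by a sum of Hausdorff distances between the vertex sets of these zonotopes, and derive K-means compression algorithms. Fotopoulos et al. (2024) sharpen the bound in their method TropNNC by comparing the zonotopes as convex sets. Vossos & Maragos (2026) add rescaling and pruning in TROPICS.

Misiakos et al. point out an obstacle. With $m$ outputs, all $2m$ zonotopes must be approximated using the same $K$ generator directions, and they handle this heuristically. The guarantees in these three works depend on the quality of a clustering, and leave open what the best choice of $K$ neurons can achieve.

For a single zonotope, sharp rates are known in fixed dimension (Bourgain et al., 1989; Matoušek, 1996; Siegel, 2023), and $O(d/\varepsilon^2)$ generators give relative error $\varepsilon$ (Reis & Rothvoss, 2026). Applying these results to each output multiplies the width by $m$. Sampling bounds for vector-valued networks (Shenouda et al., 2024) decay like $K^{-1/2}$, but in the $\ell_1$ norm they carry a factor of at least $\sqrt m$. Neither approach helps when $K<m$, as happens when the compressed layer feeds a wide layer. The widths of Wang et al. (2026) require analytic activations and are exponential in the input dimension.

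The closest lower bounds concern approximation from a fixed family of features (Yehudai & Shamir, 2019; Kamath et al., 2020; Hsu et al., 2021). They work in $L^2$. A large $L^2$ error may be concentrated on rare inputs, different for each output, so it need not force a large $\ell_1$ error at any one input.

**Contributions** We study the worst case over networks with any number of outputs and total generator length at most 1.

- We find the optimal rates of both existing Hausdorff bounds for $C_0\log K\le d\le \sqrt K$. A joint bound improves the better rate quadratically, and is optimal among all bounds that treat the outputs separately.
- We show that $\exp(O(1/\varepsilon))$ neurons give uniform $\ell_1$ error $\varepsilon$ in every dimension, whereas sign-preserving methods need $\exp(\Theta(\varepsilon^{-2}))$. For the mean error on Gaussian inputs the answer is $\exp(\Theta(\varepsilon^{-2/3}))$.
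- We construct compactly supported test functions that annihilate every neuron of the compressed network exactly and lie under one common envelope. They give lower bounds for arbitrary weights and arbitrary continuous activations.

The upper bounds combine known tools, credited where they are used. The main new ingredient is the construction of the test functions.

## 2 Background on Tropical Geometry

**Network tropical equations** Let $\sigma(t)=\max(t,0)$. A *network* with $n$ neurons is a map $v:\mathbb R^d\to\mathbb R^m$ given by

$$v_j(x)=\sum_{i=1}^n c_{ji}\,\sigma(w_i\cdot z),\qquad z=(x,1),\quad w_i=(a_i,b_i)\in\mathbb R^{d+1}.$$

We call the $c_{ji}$ the *output weights*. Grouping terms by their signs gives $v_j=p_j-q_j$, where $p_j$ and $q_j$ are tropical polynomials, that is, maxima of affine functions.

**Zonotopes** The extended Newton polytopes of $p_j$ and $q_j$ are the Minkowski sums

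$$P_j=\bigoplus_{c_{ji}>0}[0,c_{ji}w_i],\qquad Q_j=\bigoplus_{c_{ji}<0}[0,|c_{ji}|w_i].$$

The total length of their generators is $\Lambda(v)=\sum_{i,j}|c_{ji}|\,\|w_i\|$. Every error below scales linearly with the output weights, so we normalize by $\Lambda(v)\le1$.

**Hausdorff distance** We write $\mathcal H$ for the Euclidean Hausdorff distance between compact sets, and $h_P(z)=\max_{y\in P}y\cdot z$ for the support function. For compact convex sets,

$$h_{P\oplus Q}=h_P+h_Q,\qquad \mathcal H(P,Q)=\max_{\|z\|\le1}|h_P(z)-h_Q(z)|.\tag{1}$$

In particular $p_j(x)=h_{P_j}(x,1)$ and $q_j(x)=h_{Q_j}(x,1)$.

**Notation** $\mathcal B$ is the unit ball of $\mathbb R^d$, and $G$ is a standard Gaussian variable. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants. Tensors carry the Frobenius norm.

## 3 Approximation of Tropical Rational Mappings

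**Three Hausdorff bounds** Let $\tilde v$ be a second network, with zonotopes $\tilde P_j,\tilde Q_j$. Define

$$\begin{aligned}
\mathcal V(v,\tilde v)&=\sum_j\big[\mathcal H(\operatorname{vert}P_j,\operatorname{vert}\tilde P_j)+\mathcal H(\operatorname{vert}Q_j,\operatorname{vert}\tilde Q_j)\big],\\
\mathcal S(v,\tilde v)&=\sum_j\big[\mathcal H(P_j,\tilde P_j)+\mathcal H(Q_j,\tilde Q_j)\big],\\
\mathcal J(v,\tilde v)&=\sum_j\mathcal H(P_j\oplus\tilde Q_j,\ Q_j\oplus\tilde P_j).
\end{aligned}$$

The *vertex bound* $\mathcal V$ is that of Misiakos et al. (2022), and the *split bound* $\mathcal S$ is that of Fotopoulos et al. (2024). The *joint bound* $\mathcal J$ uses Rådström's (1952) distance between formal differences of convex sets.

**Errors** The uniform error, the output-wise error and the Gaussian mean error are

$$\mathcal E=\max_{x\in\mathcal B}\|v(x)-\tilde v(x)\|_1,\qquad \mathcal E_\Sigma=\sum_j\max_{x\in\mathcal B}|v_j(x)-\tilde v_j(x)|,\qquad \mathcal G=\mathbb E\|v(X)-\tilde v(X)\|_1,$$

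where $X\sim N(0,I/d)$. Any estimate obtained by bounding each output on $\mathcal B$ and adding is at least $\mathcal E_\Sigma$.

**Proposition 1.** *For any two networks, $\mathcal E\le\mathcal E_\Sigma\le\sqrt2\,\mathcal J\le\sqrt2\,\mathcal S\le\sqrt2\,\mathcal V$.*

**Optimal rates** For each of these quantities $\mathcal X$, put

$$\mathcal X(d,K)=\sup_{v}\ \inf_{\tilde v}\ \mathcal X(v,\tilde v).$$

Here $v$ has $d$ inputs, any numbers of neurons and outputs, and $\Lambda(v)\le1$. The network $\tilde v$ has at most $K$ neurons with arbitrary real weights. Our central theorem determines the rates of all three Hausdorff bounds.

**Theorem 1.** *There are absolute constants $C_0,K_0$ such that, for $K\ge K_0$ and $C_0\log K\le d\le\sqrt K$,*

$$\mathcal V(d,K)\asymp1,\qquad \mathcal S(d,K)\asymp\frac1{\sqrt{\log K}},\qquad \mathcal J(d,K)\asymp\mathcal E_\Sigma(d,K)\asymp\frac1{\log K}.$$

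*The lower bounds hold for every $d\ge C_0\log K$.*

**Remark 1.** Some upper limit on $d$ is necessary. Let $d\ge2K$ and $v_i(x)=\sigma(x_i)/d$ for $i\le d$. Let $\Pi$ project onto the orthogonal complement of the input weights of $\tilde v$. Then $\tilde v(\Pi e_i)=\tilde v(0)$, while $v_i(\Pi e_i)-v_i(0)=\Pi_{ii}/d$. Hence $\mathcal E_\Sigma\ge\operatorname{tr}\Pi/(2d)\ge1/4$.

The errors $\mathcal E$ and $\mathcal G$ need no such limit. Let $\mathcal E^+(d,K)$ be defined like $\mathcal E(d,K)$, with both networks required to have nonnegative output weights.

**Theorem 2.** *For $K\ge K_0$,*

$$\sup_d\mathcal E^+(d,K)\asymp\frac1{\sqrt{\log K}},\qquad \sup_d\mathcal G(d,K)\asymp\frac1{(\log K)^{3/2}},$$

$$\frac c{(\log K)^{3/2}}\le\sup_d\mathcal E(d,K)\le\frac C{\log K}.$$

**Remark 2.** Neural Path K-means averages the output weights in a cluster. Non-iterative TropNNC adds them, and TROPICS adds, positively rescales or deletes them. All three preserve nonnegativity. Their worst-case error is therefore at least $c/\sqrt{\log K}$, however the clusters are chosen.

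## 4 Neural Network Compression Algorithms

Throughout this section $\Lambda(v)\le1$ and $K\ge K_0$.

### 4.1 Multiple Zonotope Approximation

**Shared generators** Clustering assigns each generator to one new direction. We instead spread each generator over all the new directions, with weights given by a *profile* $\xi:\mathbb R\to\mathbb R$. Suppose that all $w_i$ lie in a subspace $U\subseteq\mathbb R^{d+1}$.

---

**Algorithm 1:** Shared Generator Compression

1. Discard zero neurons, and rescale the others so that $\|w_i\|=1$, absorbing the factors into $c_{ji}$.
2. Draw $L=\lfloor K/2\rfloor$ independent standard Gaussian vectors $u_1,\dots,u_L$ in $U$.
3. Create two neurons with weight vector $u_k$ for each $k$. Their weights into output $j$ are
$$\frac1L\sum_{i:\,c_{ji}>0}c_{ji}\,\xi(u_k\cdot w_i)\qquad\text{and}\qquad\frac1L\sum_{i:\,c_{ji}<0}c_{ji}\,\xi(u_k\cdot w_i).$$

---

**Proposition 2.** *Let $\dim U\le\sqrt K+1$. There is a positive profile for which Algorithm 1 gives $\mathbb E\,\mathcal S(v,\tilde v)\le C/\sqrt{\log K}$. There is a polynomial profile for which it gives $\mathbb E\,\mathcal J(v,\tilde v)\le C/\log K$.*

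The positive profile is a Gaussian change of measure. The polynomial profile combines the polynomial approximation of ReLU used by Goel et al. (2017) with a Hermite inversion of the kind used by Allen-Zhu et al. (2019). It changes sign, so it adds large generators to both $\tilde P_j$ and $\tilde Q_j$. These nearly cancel in $\mathcal J$.

### 4.2 Removing the Input Dimension

In the error $\mathcal E$ all outputs receive the same input. This allows a spectral projection, similar to the one in Boedihardjo et al. (2024).

---

**Algorithm 2:** Projected Compression

1. Normalize as in Algorithm 1, and set $\mu_i=\sum_j|c_{ji}|$.
2. Let $U$ be spanned by the top $\min(d+1,\lfloor\sqrt K\rfloor)$ eigenvectors of $\sum_i\mu_iw_iw_i^T$.
3. Project each $w_i$ orthogonally onto $U$, and run Algorithm 1.

---

**Proposition 3.** *For every $d$, Algorithm 2 gives $\mathbb E\,\mathcal E(v,\tilde v)\le C/\log K$ with the polynomial profile. With the positive profile it gives $\mathbb E\,\mathcal E(v,\tilde v)\le C/\sqrt{\log K}$ and preserves nonnegativity of the output weights.*

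A Gaussian input rarely falls near the kink of a neuron, and this yields a faster rate.

**Proposition 4.** *For every $d$, some network $\tilde v$ with at most $K$ neurons satisfies $\mathcal G(v,\tilde v)\le C(\log K)^{-3/2}$.*

## 5 Lower Bounds

**Example 1.** Fix a sufficiently small absolute constant $\kappa>0$, and let $n$ be sufficiently large. Put $q=\lceil\log n/\log(1/\kappa)\rceil$, and let $D$ be the least multiple of $2q$ exceeding $4\kappa^{-2}\log n$. Thus $D\asymp\log n$. Choose unit vectors $w_1,\dots,w_n\in\mathbb R^D$ with

$$|w_i\cdot w_l|\le\kappa\qquad(i\ne l).$$

Such vectors exist: by Hoeffding's inequality, normalized random sign vectors fail with probability at most $n^2e^{-\kappa^2D/2}<1$. Define a network with $n$ outputs and zero biases by

$$v_i(x)=\frac1n\,\sigma(w_i\cdot x),\qquad i=1,\dots,n.$$

Then $\Lambda(v)=1$, each $P_i$ is a segment and each $Q_i$ is a point. For $d>D$ we pad the vectors with zeros.

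In the next three propositions, $v$ is this network, $d\ge D$, and $\tilde v$ has $K\le n^{0.99}$ neurons.

**Proposition 5.** $\mathcal V(v,\tilde v)\ge1/16$.

**Proposition 6.** *If $\tilde v$ has nonnegative output weights, then $\mathcal E(v,\tilde v)\ge cD^{-1/2}$. For arbitrary output weights, $\mathcal S(v,\tilde v)\ge cD^{-1/2}$.*

**Proposition 7.** *For arbitrary weights,*

$$\mathcal E_\Sigma(v,\tilde v)\ge cD^{-1},\qquad \mathcal E(v,\tilde v)\ge cD^{-3/2},$$

*and $\mathcal G(v,\tilde v)\ge cD^{-3/2}$ when $d=D$. The same holds for every map of the form $\tilde v_i(x)=\sum_{k=1}^Kf_{ik}(u_k\cdot x)$ with continuous functions $f_{ik}$.*

**Test functions** The difficulty in Proposition 7 is that $\tilde v$ may have enormous weights, so a test function that is only nearly orthogonal to its neurons proves nothing. We use the classical fact that a homogeneous differential operator whose symbol vanishes at $u$ annihilates every function of $u\cdot x$ (Lin & Pinkus, 1993; see Eldan & Shamir, 2016, for a Fourier counterpart).

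A rank argument with tensor powers, in the spirit of Alon (2003), gives such an operator for all the $u_k$ at once. For half of the indices $i$, we can make it exponentially close to a pure derivative along $w_i$. Applied to a suitable bump, it produces a test function lying under a Gaussian envelope that does not depend on $i$. The common envelope lets us add the errors of different outputs at the same input.

## 6 Conclusions and Future Work

For $C_0\log K\le d\le\sqrt K$ and an unrestricted number of outputs, the vertex, split and joint Hausdorff bounds have optimal rates $(\log K)^{-\alpha}$ with $\alpha=0,\ 1/2,\ 1$. Any further improvement must use the fact that the outputs share their input.

In the worst case over dimensions, the exponent is exactly $3/2$ for Gaussian inputs. For the uniform error we have shown only that it lies in $[1,3/2]$, and its value remains open. Our results are asymptotic and the constants are far from practical. They concern one hidden layer in the worst case, and do not predict the behaviour of trained networks.

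## A Proofs for the Section "Approximation of Tropical Rational Mappings"

### A.1 Proof of Proposition 1

*Proof.* The first inequality is immediate. By (1),

$$\mathcal J=\sum_j\max_{\|z\|\le1}\big|(h_{P_j}-h_{\tilde P_j})(z)-(h_{Q_j}-h_{\tilde Q_j})(z)\big|.$$

The expression inside the absolute value is positively homogeneous and equals $v_j(x)-\tilde v_j(x)$ at $z=(x,1)$. Since $\|(x,1)\|\le\sqrt2$ on $\mathcal B$, we get $\mathcal E_\Sigma\le\sqrt2\,\mathcal J$. The triangle inequality gives $\mathcal J\le\mathcal S$. Taking convex hulls does not increase the Hausdorff distance, so $\mathcal S\le\mathcal V$. $\square$

### A.2 Proof of Theorems 1 and 2

*Proof.* The zero network gives $\mathcal V\le\Lambda(v)\le1$. The other upper bounds in Theorem 1 follow from Proposition 2 with $U=\mathbb R^{d+1}$, together with Proposition 1. Those in Theorem 2 are Propositions 3 and 4.

For the lower bounds, take Example 1 with $n=K^2$. Then $K\le n^{0.99}$, and $D\le C_0\log K$ for an absolute constant $C_0$. Apply Propositions 5, 6 and 7, and use $\mathcal J\ge\mathcal E_\Sigma/\sqrt2$. For Theorem 2 take $d=D$. $\square$

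## B Proofs for the Section "Neural Network Compression Algorithms"

We assume $\|w_i\|=1$ and write $\mu_i=\sum_j|c_{ji}|$, so that $\sum_i\mu_i\le1$.

### B.1 Proof of Proposition 2

*Proof.* Let $N=\dim U$ and let $u$ be standard Gaussian in $U$. Only the projection of $z$ onto $U$ matters, so we take $z\in U$. For a unit vector $w\in U$, put

$$F(w,z)=\mathbb E\,\xi(u\cdot w)\sigma(u\cdot z),\qquad F_L(w,z)=\frac1L\sum_{k=1}^L\xi(u_k\cdot w)\sigma(u_k\cdot z).$$

By (1),

$$\mathcal J(v,\tilde v)\le\sum_i\mu_i\max_{\|z\|\le1}|F_L(w_i,z)-\sigma(w_i\cdot z)|.\tag{2}$$

If $\xi>0$, then $h_{\tilde P_j}=\sum_{c_{ji}>0}c_{ji}F_L(w_i,\cdot)$, and likewise for $\tilde Q_j$. In that case the right side of (2) also bounds $\mathcal S$.

**Sampling error.** Let $\epsilon_k$ be independent random signs. The contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12) states that

$$\mathbb E\sup_{t\in T}\Big|\sum_k\epsilon_kf_k(t_k)\Big|\le2\,\mathbb E\sup_{t\in T}\Big|\sum_k\epsilon_kt_k\Big|$$

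for bounded $T\subset\mathbb R^L$ and 1-Lipschitz $f_k$ with $f_k(0)=0$. We symmetrize, and apply it with $f_k=\pm\sigma$ and $t_k=|\xi(u_k\cdot w)|\,u_k\cdot z$. This gives

$$\mathbb E\max_{\|z\|\le1}|F_L-F|\le\frac4L\,\mathbb E\Big\|\sum_k\epsilon_k|\xi(u_k\cdot w)|u_k\Big\|\le4\sqrt{\frac{\mathbb E\,\xi(u\cdot w)^2\|u\|^2}L}\le6\|\xi\|_4\sqrt{\frac NL},$$

where $\|\xi\|_4=(\mathbb E\,\xi(G)^4)^{1/4}$. The last step uses Cauchy–Schwarz and $\mathbb E\|u\|^4=N(N+2)$. If $\|\xi\|_4\le K^{1/8}$, the sampling error is at most $CK^{-1/8}$. It remains to choose such a profile with $F(w,z)$ close to $\sigma(w\cdot z)$.

**Positive profile.** Take $\xi(t)=\tau^{-1}e^{\tau t-\tau^2/2}$ with $\tau^2=(\log K)/12$. Then $\|\xi\|_4=\tau^{-1}e^{3\tau^2/2}\le K^{1/8}$. Shifting the Gaussian by $\tau w$ gives

$$F(w,z)=\mathbb E\,\sigma(w\cdot z+u\cdot z/\tau).$$

For $\|z\|\le1$ this is within $1/\tau$ of $\sigma(w\cdot z)$.

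**Polynomial profile.** The Chebyshev expansion of $\sigma$ on $[-1,1]$ is

$$\sigma(t)=\frac t2+\frac1\pi+\frac2\pi\sum_{l\ge1}\frac{(-1)^{l+1}}{4l^2-1}T_{2l}(t).$$

Its truncation at $l=\ell$ is a polynomial $p(t)=\sum_l\alpha_lt^l$ with $|p-\sigma|\le1/\ell$ on $[-1,1]$. It contains only even powers and the first power. The coefficients of $T_l$ have absolute sum at most $3^l$, so $\sum_l|\alpha_l|\le C9^\ell$.

Let $He_l$ be the monic Hermite polynomials and $s_l=\mathbb E\,\sigma(G)He_l(G)$. Then $s_0=(2\pi)^{-1/2}$ and $s_1=1/2$. For even $l\ge2$, two integrations by parts give

$$|s_l|=(2\pi)^{-1/2}|He_{l-2}(0)|=(2\pi)^{-1/2}(l-3)!!.$$

Define $\xi=\sum_{l:\,\alpha_l\ne0}\alpha_lHe_l/s_l$. For unit $z$ we have $\mathbb E[He_l(u\cdot w)\mid u\cdot z]=(w\cdot z)^lHe_l(u\cdot z)$, and hence $F(w,z)=p(w\cdot z)$. By homogeneity, $|F(w,z)-\sigma(w\cdot z)|\le1/\ell$ for all $\|z\|\le1$.

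Gaussian hypercontractivity gives $\|He_l\|_4\le3^{l/2}\sqrt{l!}$, and $\sqrt{l!}\le2^{l/4}(l-1)!!$ for even $l$. Therefore $\|\xi\|_4\le C_1^\ell$ for an absolute constant $C_1>1$. The choice $\ell=\lfloor\log K/(8\log C_1)\rfloor$ completes the proof. $\square$

### B.2 Proof of Proposition 3

*Proof.* Let $\Pi$ project onto $U$. The matrix $\sum_i\mu_iw_iw_i^T$ has trace at most 1, so its eigenvalues on $U^\perp$ are at most $K^{-1/2}$. For $x\in\mathcal B$ and $z=(x,1)$, the projection changes the output in $\ell_1$ by at most

$$\sum_i\mu_i|w_i\cdot(z-\Pi z)|\le\Big(\sum_i\mu_i\big(w_i\cdot(z-\Pi z)\big)^2\Big)^{1/2}\le\sqrt2\,K^{-1/4}.$$

It does not increase $\Lambda$, so Propositions 1 and 2 apply to the projected network. The claim about signs follows from step 3 of Algorithm 1. $\square$

### B.3 Proof of Proposition 4

For univariate $f$, write $\|f\|_*=\mathbb E|f(G)|$, and let $e_\ell(f)$ be the distance in this norm from $f$ to the polynomials of degree at most $\ell$. We use the $L^1$ Jackson and Markov inequalities for the Gaussian weight (Freud, 1977; see Lubinsky, 2007). For $\ell\ge1$, locally absolutely continuous $f$, and polynomials $p$ of degree at most $\ell$, they state that

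$$e_\ell(f)\le C\ell^{-1/2}\|f'\|_*,\qquad\|p'\|_*\le C\ell^{1/2}\|p\|_*.\tag{3}$$

*Proof.* Let $\lambda=c_1\log K$, where $c_1$ is a small constant. If $d>\lambda^3$, the constant network $\tilde v=v(0)$ has one neuron and $\mathcal G\le d^{-1/2}\le\lambda^{-3/2}$. So assume $d\le\lambda^3$, and put $\ell=\lceil\sqrt{\lambda^3/d}\,\rceil$.

Write $Y=\sqrt d\,X$. We reserve $2d+1$ neurons to represent all affine functions exactly. Since $\sigma(t)=t+\sigma(-t)$, each nonconstant neuron equals an affine function plus

$$\frac{\|a_i\|}{\sqrt d}\,\sigma(\theta_i\cdot Y-\beta_i),\qquad\|\theta_i\|=1,\quad\beta_i\ge0.$$

It suffices to approximate all the functions $\sigma(\theta_i\cdot Y-\beta_i)$ within $C/\ell$ in mean, using common neurons. This gives $\mathcal G\le C/(\ell\sqrt d)\le C\lambda^{-3/2}$.

**Reduction to polynomials.** Approximating a step function by ramps, (3) shows that its distance to degree $\ell$ is at most $C\ell^{-1/2}$. Applying (3) to $f$ minus a polynomial gives $e_\ell(f)\le C\ell^{-1/2}e_{\ell-1}(f')$. Hence there are polynomials $\pi_i$ of degree at most $\ell$ with

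$$\|\sigma(\cdot-\beta_i)-\pi_i\|_*\le C/\ell.$$

For $\ell=1$ we may take $\pi_i=0$. In all cases $\|\pi_i\|_*\le C$, so $\|\pi_i''\|_*\le C\ell$.

The functions $\pi_i(\theta_i\cdot Y)$ span a space of dimension at most $N=\binom{d+\ell}\ell$. Let $s=\min(d,\ell)$ and $S=\max(d,\ell)$. Then $s^2S\le\ell^2d\le4\lambda^3$, and so

$$\log N\le s\log(2eS/s)\le s\log(8e\lambda^3/s^3)\le C\lambda.$$

Among these functions choose a basis of their span with maximal absolute determinant. By Cramer's rule, each of them is a combination of the basis with coefficients in $[-1,1]$.

**Return to neurons.** For each basis polynomial, Taylor's formula reads

$$\pi_i(t)=\pi_i(0)+\pi_i'(0)t+\int_0^\infty\big[\pi_i''(b)\sigma(t-b)+\pi_i''(-b)\sigma(-t-b)\big]\,db.$$

Put $T=N\ell^2$. Inside $\sigma$, round each $b\le T$ up to a multiple of $1/T$, and discard the terms with $b>T$. Since $\mathbb P(G>b)\le e^{-b^2/2}$, either operation changes $\sigma(\pm t-b)$ by at most $T^{-1}e^{-b^2/2}$ in $\|\cdot\|_*$. The result uses $2T^2$ neurons besides the affine part, and has error at most $C\|\pi_i''\|_*/T\le C/(N\ell)$.

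Replacing every basis function in this way adds at most $C/\ell$ to each error. The total width is at most $2N^3\ell^4+2d+1\le e^{C\lambda}$, which is at most $K$ when $c_1$ is small. $\square$

## C Proofs for the Section "Lower Bounds"

The first two proofs use the following observation.

**Lemma 1.** *Let $u_1,\dots,u_K$ be unit vectors in a Euclidean space containing $\mathbb R^D$, with $K\le n^{0.99}$. At least $n/2$ indices $i$ satisfy $|u_k\cdot w_i|\le2\sqrt\kappa$ for all $k$. We call these indices* far.

*Proof.* Suppose that $|u_k\cdot w_i|>2\sqrt\kappa$ for $s\ge1$ indices $i$. Summing these $w_i$ with suitable signs gives

$$4\kappa s^2<\Big\|\sum\pm w_i\Big\|^2\le s+\kappa s^2,$$

so $s<1/(3\kappa)$. Finally $K/(3\kappa)\le n/2$ for large $n$. $\square$

### C.1 Proof of Proposition 5

*Proof.* Apply Lemma 1 to the directions in $\mathbb R^{d+1}$ of the nonzero neurons of $\tilde v$. Let $i$ be far, and suppose that $\mathcal H(\operatorname{vert}(n\tilde P_i),\{0,w_i\})<1/8$.

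The vertices of $n\tilde P_i$ then split into two nonempty classes, those near $0$ and those near $w_i$. The edge graph of a polytope is connected, so some edge joins the two classes. Its vector is within $1/4$ of $w_i$, so its direction has inner product greater than $1/2$ with $w_i$. Every edge of a zonotope is parallel to a generator, which contradicts farness when $\kappa\le1/16$. Each far index therefore contributes at least $1/(8n)$ to $\mathcal V$. $\square$

### C.2 Proof of Proposition 6

*Proof.* Let $\tilde v$ have nonnegative output weights. Restricting the inputs to $\mathbb R^D$ can only decrease $\mathcal E$. After this restriction,

$$f_i(x):=n\tilde v_i(x)=\alpha_{i0}+\sum_k\alpha_{ik}\,\sigma(u_k\cdot x+\beta_k),\qquad\alpha_{ik}\ge0,\quad\|u_k\|=1.$$

Put $r_i(x)=\sigma(w_i\cdot x)-f_i(x)$. Let $Z$ be uniform on the unit sphere of $\mathbb R^D$. We use that $\sqrt D\,Z_1$ tends in law to $G$. The constants $c,C$ in this proof do not depend on $\kappa$.

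We first claim that, for every unit vector $u$ and every $\beta$,

$$D^{-1/2}\,\mathbb P(u\cdot Z/2+\beta>0)\le C\,\mathbb E\,\sigma(u\cdot Z+\beta).\tag{4}$$

If $\beta\le-D^{-1/2}$, then $u\cdot Z+\beta>|\beta|\ge D^{-1/2}$ on the event in question. Otherwise $\mathbb E\,\sigma(u\cdot Z+\beta)\ge\mathbb E\,\sigma(Z_1-D^{-1/2})\ge cD^{-1/2}$. This proves (4).

Fix a far index $i$. Let $t=w_i\cdot Z$, let $Z'=Z-2tw_i$ be the reflection of $Z$, and let $A$ be the event $|t|\le2D^{-1/2}$. On $A$, the arguments of neuron $k$ at $Z/2$ and $Z'/2$ differ by at most $4\sqrt{\kappa/D}$. Its two values agree unless one of the arguments is positive. Since $Z'$ is also uniform, (4) and $\alpha_{ik}\ge0$ give

$$\mathbb E\big[|f_i(Z/2)-f_i(Z'/2)|\mathbf 1_A\big]\le C\sqrt\kappa\;\mathbb Ef_i(Z)\le C\sqrt\kappa\,\big(D^{-1/2}+\mathbb E|r_i(Z)|\big).$$

With $\sigma(w_i\cdot x)$ in place of $f_i$, the left side equals $\frac12\mathbb E|t|\mathbf 1_A\ge cD^{-1/2}$. Hence

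$$cD^{-1/2}\le2\,\mathbb E|r_i(Z/2)|+C\sqrt\kappa\,\big(D^{-1/2}+\mathbb E|r_i(Z)|\big).$$

For small $\kappa$ this yields $\mathbb E|r_i(Z/2)|+\mathbb E|r_i(Z)|\ge cD^{-1/2}$. Summing over the far indices and dividing by $n$ gives $\mathcal E(v,\tilde v)\ge cD^{-1/2}$.

For arbitrary $\tilde v$, the positive parts $\tilde p=(\tilde p_i)_i$ form a network with at most $K$ neurons and nonnegative output weights. Proposition 1 then gives $\mathcal S(v,\tilde v)\ge\mathcal S(v,\tilde p)\ge\mathcal E(v,\tilde p)/\sqrt2\ge cD^{-1/2}$. $\square$

### C.3 Proof of Proposition 7

The proof uses three lemmas. The first supplies the differential operators.

**Lemma 2.** *Let $u_1,\dots,u_K\in\mathbb R^D$ with $K\le n^{0.99}$. For at least $n/2$ indices $i$, which we call* good, *there is a tensor $E_i$ of order $D$ such that*

$$\langle w_i^{\otimes D}-E_i,\ u_k^{\otimes D}\rangle=0\quad\text{for all }k,\qquad\|E_i\|\le1000^{-D}.$$

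*Proof.* The Gram matrix of the unit tensors $w_i^{\otimes q}$ has off-diagonal entries of size at most $\kappa^q\le1/n$, so its operator norm is at most 2. Let $\Pi$ project onto the span of the $u_k^{\otimes q}$. Then $\sum_i\|\Pi w_i^{\otimes q}\|^2\le2K$. At least $n/2$ indices therefore satisfy

$$\|\Pi w_i^{\otimes q}\|^2\le4K/n\le n^{-1/200}.$$

For these, put $E_i=(\Pi w_i^{\otimes q})^{\otimes D/q}$. Since $\Pi$ fixes $u_k^{\otimes q}$, we have $\langle E_i,u_k^{\otimes D}\rangle=(w_i\cdot u_k)^D$. Since $q\le2\log n/\log(1/\kappa)$,

$$\|E_i\|\le n^{-D/(400q)}\le\kappa^{D/800}.$$

This is at most $1000^{-D}$ for small $\kappa$. $\square$

The second lemma gives a univariate function that detects the kink of $\sigma$.

**Lemma 3.** *There is a function $g$ supported in $[-1,1]$ and orthogonal to all polynomials of degree less than $D$, such that*

$$|g(t)|\le e^{-2Dt^2},\qquad\int|g|\le\frac CD,\qquad\Big|\int\sigma g\Big|\ge\frac c{D^2}.$$

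*Proof.* Write $t=\sin\theta$ with $|\theta|<\pi/2$. Since $D$ is even,

$$R(t)=(1-t^2)^{2D+1}\left(\frac{\sin((D+1)\theta)}{(D+1)\sin\theta}\right)^4$$

is a polynomial in $t$ of degree $8D+2$, with $R(0)=1$. For an even integer $M\ge10D$, define

$$g(t)=\frac{R(t)\cos M\theta}{\sqrt{1-t^2}}.$$

We have $\cos M\theta=\pm T_M(t)$, so the orthogonality follows from that of the Chebyshev polynomials. Also $|g(t)|\le e^{-2Dt^2}\min(1,|Dt|^{-4})$, which gives the first two estimates.

The trigonometric polynomial $F(\theta)=\sin\theta\,R(\sin\theta)$ has degree $8D+3$, and satisfies $F'(0)=1$ and $F'(\pi/2)=0$. Three integrations by parts give

$$\int\sigma g=\int_0^{\pi/2}F(\theta)\cos M\theta\,d\theta=-\frac1{M^2}+\frac1{M^3}\int_0^{\pi/2}F'''(\theta)\sin M\theta\,d\theta.$$

From $|F(\theta)|\le|\sin\theta|\min(1,|D\sin\theta|^{-4})$ we get $\int_0^{2\pi}|F|\le C/D^2$. Bernstein's inequality in $L^1$ then gives

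$$\int_0^{2\pi}|F'''|\le(8D+3)^3\int_0^{2\pi}|F|\le CD.$$

Taking $M$ to be a sufficiently large constant multiple of $D$, we obtain $|\int\sigma g|\ge1/(2M^2)$. $\square$

Let $\chi$ be the $D$-fold primitive of $g$ that vanishes for $t\le-1$. By orthogonality it also vanishes for $t\ge1$. Since $|g|\le1$, we have $|\chi^{(D-l)}|\le2^l/l!$ for $0\le l\le D$. For each $i$, write $x=tw_i+y$ with $y\perp w_i$, and define

$$\varphi(y)=\max(1-\|y\|^2,0)^D,\qquad\Phi_i(x)=\chi(t)\varphi(y).$$

The function $\Phi_i$ has bounded weak derivatives up to order $D$. It is supported in $\mathcal B'$, the ball of radius $\sqrt2$ in $\mathbb R^D$.

**Lemma 4.** *Almost everywhere, $\|\nabla^D\Phi_i\|\le18^D$.*

*Proof.* Let $S$ be a symmetric tensor of order $l\le D$ on $\mathbb R^{D-1}$, and let $\omega$ be uniform on the unit sphere of $\mathbb C^{D-1}$. The monomials $\omega^\alpha$ of degree $l$ are orthogonal, with $\mathbb E|\omega^\alpha|^2=\alpha!\,(D-2)!/(D-2+l)!$. Hence

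$$\|S\|^2=\binom{D-2+l}l\,\mathbb E|\langle S,\omega^{\otimes l}\rangle|^2\le4^D\max_\omega|\langle S,\omega^{\otimes l}\rangle|^2.$$

For $\|y\|<1$, the number $\langle\nabla^l\varphi(y),\omega^{\otimes l}\rangle$ is the $l$-th derivative at $\zeta=0$ of

$$\Big(1-\sum_a(y_a+\zeta\omega_a)^2\Big)^D.$$

This polynomial has modulus at most $4^D$ on $|\zeta|=1$. Cauchy's estimate therefore gives $\|\nabla^l\varphi\|\le l!\,8^D$. Finally,

$$\|\nabla^D\Phi_i\|^2=\sum_{l=0}^D\binom Dl|\chi^{(D-l)}|^2\,\|\nabla^l\varphi\|^2\le64^D\sum_{l=0}^D\binom Dl4^l=320^D\le18^{2D}.\qquad\square$$

*Proof of Proposition 7.* Restricting the inputs to $\mathbb R^D$ can only decrease $\mathcal E$ and $\mathcal E_\Sigma$, so assume $d=D$. Write $\tilde v_i(x)=\sum_kf_{ik}(u_k\cdot x)$ and $r_i=n(v_i-\tilde v_i)$. For each good index $i$, define

$$\psi_i=\langle w_i^{\otimes D}-E_i,\ \nabla^D\Phi_i\rangle=g(t)\varphi(y)-\eta_i,\qquad\eta_i=\langle E_i,\nabla^D\Phi_i\rangle.$$

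**Exact annihilation.** Let $f$ be smooth. Since $D$ is even, integration by parts and Lemma 2 give

$$\int f(u_k\cdot x)\psi_i(x)\,dx=\langle w_i^{\otimes D}-E_i,\ u_k^{\otimes D}\rangle\int f^{(D)}(u_k\cdot x)\Phi_i(x)\,dx=0.$$

As $\psi_i$ is bounded and compactly supported, this extends to continuous $f$ by uniform approximation. Therefore

$$\int r_i\psi_i=\int\sigma(w_i\cdot x)\psi_i(x)\,dx.\tag{5}$$

**A common envelope.** Put

$$\Omega(x)=(2/3)^De^{D/2}e^{-3D\|x\|^2/2},\qquad I=\int_{\mathbb R^{D-1}}\varphi=\frac{\pi^{(D-1)/2}\,D!}{\Gamma((3D+1)/2)}.$$

Stirling's formula gives

$$\int_{\mathbb R^D}\Omega=(2/3)^De^{D/2}\Big(\frac{2\pi}{3D}\Big)^{D/2}\asymp\frac I{\sqrt D}.\tag{6}$$

The inequality $1-s\le\frac23e^{(1-3s)/2}$ and Lemma 3 give $|g(t)|\varphi(y)\le\Omega(x)$. On $\mathcal B'$ we have $\Omega\ge e^{-3D}$. Since $18/1000\le e^{-3}/2$, Lemmas 2 and 4 give $|\eta_i|\le2^{-D}\Omega$.

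We combine these bounds with (5), (6) and Lemma 3, using $\sigma(w_i\cdot x)\le1$ on the support of $\Phi_i$. For large $D$,

$$|\psi_i|\le2\Omega,\qquad\int|\psi_i|\le\frac{CI}D,\qquad\Big|\int r_i\psi_i\Big|\ge I\,\Big|\int\sigma g\Big|-2^{-D}\int\Omega\ge\frac{cI}{D^2}.$$

**Conclusion.** Let $\gamma=\Omega/\int\Omega$, which is the density of $N(0,\mathrm{Id}/(3D))$. The last display and (6) show that every good index satisfies

$$\max_{\mathcal B'}|r_i|\ge\frac cD,\qquad\int_{\mathcal B'}|r_i|\,\gamma\ge\frac c{D^{3/2}}.$$

Summing over the good indices and dividing by $n$ gives

$$\sum_i\max_{\mathcal B'}|v_i-\tilde v_i|\ge\frac cD,\qquad\int_{\mathcal B'}\|v-\tilde v\|_1\,\gamma\ge\frac c{D^{3/2}}.\tag{7}$$

For $s>0$, the map $x\mapsto s\tilde v(x/s)$ has the same form as $\tilde v$, so (7) applies to it. Since $v$ is positively homogeneous, its error is $s(v-\tilde v)(x/s)$. The choice $s=\sqrt2$ maps $\mathcal B'$ onto $\mathcal B$ and gives the bounds on $\mathcal E_\Sigma$ and $\mathcal E$. The choice $s=1/\sqrt3$ maps $\gamma$ to the law of $X$ and gives the bound on $\mathcal G$. $\square$
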